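\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\col}{\mathrm{col}}

\title{Extracting Latent Linear Dynamics from Arbitrary Rich Observations\\ with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many control problems have a low-dimensional state with linear dynamics that is observed together with many irrelevant features. Frandsen and Ge showed that such a state can be extracted efficiently when the dynamics are noiseless and the irrelevant features are sub-Gaussian and sufficiently nonlinear. In this work we remove both conditions on the features and allow Gaussian process noise. For every controllable system, one linear regression and one eigendecomposition give an accurate state representation. Without noise, the representation is exact on all but an $\epsilon$ fraction of the observations. We prove lower bounds that match our sample complexity up to constants for well-excited systems, and up to logarithms for weakly excited ones. For noiseless systems with analytic features, we recover the hidden subspace almost surely from $d+l+1$ transitions, where $d$ and $l$ are the dimensions of the observation and the action.
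\end{abstract}

\section{Introduction}

Linear dynamical systems are among the best understood models in reinforcement learning and control. An agent, however, seldom sees the state in which the dynamics are linear. It sees a long vector of sensor readings or learned features, and must first work out which part of that vector is the state.

\citet{fg20} formalized this task in the \emph{hidden subspace model}. The projection of the observation $x_t\in\R^d$ onto an unknown $r$-dimensional subspace $V$ follows a linear system with actions in $\R^l$. The remaining component $z_t$ is generated from the latent state by an unknown mechanism. Their main theorem recovers $V$ from
\begin{equation}\label{eq:old}
O\left(\frac{(d+rl)\log r\,\log^2(d+rl)}{(1-\rho)^2}\right)
\end{equation}
trajectories of length $r$. It needs noiseless dynamics, sub-Gaussian observations, and a bound $\rho<1$ on the canonical correlation between pairs of latent states and pairs of irrelevant components. The last two conditions concern the part of the observation that we would prefer not to model. Heavy-tailed or rarely active features spoil the first, and even quadratic features can violate the second. We ask what can be learned when nothing is assumed about the conditional law of $z_t$.

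We show that controllability is enough. An inverse model that sees only the two ends of each trajectory learns a linear state representation for \emph{every} conditional law of $z_t$, also under Gaussian process noise. The parameter $\rho$ is replaced by a parameter $\kappa$ of the linear system, which measures how far the state moves during a trajectory. We prove nearly matching lower bounds against all learners, including those that output nonlinear representations.

We then return to exact recovery of $V$ without noise. For controllable systems, under the tail condition of \citet{fg20} and no correlation condition, $O(d+l)$ single transitions suffice. For analytic features, $d+l+1$ independent transitions suffice, and so does one trajectory of length $2d+l$ from any initial state.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} describes the model and states the results informally. Section~\ref{sec:learn} gives the formal statements and the ideas behind them. The proofs are in the appendix.

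\section{Related Work}\label{sec:related}

\paragraph{The Hidden Subspace Model}
The closest works are \citet{fg20} and its conference version \citep{fgl22}. The latter adds a forward-model objective whose local minimizers recover $V$, again under a canonical correlation condition. \citet{ztl24} prove upper and lower bounds that are linear in $d$ when the observation is a noisy \emph{linear} image of the state.

\paragraph{State Representation Learning with Rich Observations}
\citet{mhammedi20} learn a near-optimal controller from nonlinear observations using a general decoder class. We use their observation that predicting Gaussian actions from a later observation is a well-specified regression problem. Their theorem assumes a stable system, nondegenerate Gaussian noise, and a growth condition on every decoder in the class. For linear decoders, that condition bounds $z_t$ in terms of the latent state. We need none of stability, nondegeneracy or growth, and we obtain exact decoding in the noiseless case, but we do not study policy learning.

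\citet{toso26} reconstruct action sequences from the two ends of a trajectory, as we do. They show for linear observations that zero loss preserves the reachable directions. \citet{klindt26} and \citet{zhang26} identify Gaussian latent states from population objectives with a Gaussian constraint on the representation. Our objective is a form of reduced-rank regression \citep{anderson51}.

\paragraph{Koopman Operator Theory and System Identification}
The iteration in Section~\ref{sec:exact} is a controlled variant of the symmetric subspace decomposition of \citet{hc22}, which finds the largest invariant subspace of a dictionary. Our contribution there is to identify this subspace and to count the samples needed. Dimension counting for analytic systems appears in \citet{sontag02}. \citet{musavi26} show that random inputs excite analytic features when the state is observed.

\paragraph{Probabilistic Tools}
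Lemma~\ref{lem:chain} adapts the rotation argument of Maurey and Pisier \citep{pisier86}, in the discrete form of \citet{ko12}. The role of leverage scores in least squares is developed by \citet{mourtada22}. Lemma~\ref{lem:lev} applies the forward and reverse martingale argument of \citet{acsz23} to these scores.

\section{Hidden Subspace Model and State Representation Learning}\label{sec:model}

\subsection{Hidden Subspace Model}

The latent state $h_t\in\R^r$ and the observation $x_t\in\R^d$ satisfy
\[
h_{t+1}=Ah_t+Bu_t+w_t,\qquad x_t=Vh_t+z_t .
\]
The matrix $V$ has rank $r$, and we use the same letter for its column space. The vector $z_t\in V^\perp$ is drawn, with fresh randomness, from a fixed conditional law given $h_t$. We call this law the \emph{emission}. It is arbitrary and need not have any finite moment. Writing $D=V^+$ for the pseudoinverse, we have $Dx_t=h_t$.

As in \citet{fg20}, $h_0$ and the actions $u_t$ are independent standard Gaussian vectors. The noise vectors $w_t\sim N(0,\Sigma_w)$ are independent of these and of each other. The original model is the case $\Sigma_w=0$. The learner knows $r$ and sees only observations and actions.

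\subsection{Learning Linear State Representations}

We collect $n$ independent trajectories of length $k$. The columns of $X_0,X_k\in\R^{d\times n}$ are their first and last observations. The columns of $U\in\R^{kl\times n}$ are their stacked actions $u=(u_0,\dots,u_{k-1})$. The two endpoints cannot in general determine all the actions, so we look for the $r$ combinations of actions that they predict best:
\begin{equation}\label{eq:obj}
\min_{P,L,Q}\ \|PX_k-LX_0-QU\|_F^2\qquad\text{subject to } QQ^\top=I_r .
\end{equation}
The learned representation is $x\mapsto Px$. In the next statement $\kappa\in(0,1]$ measures excitation and $\sigma$ is a noise-to-signal ratio. Neither depends on the emission.

\begin{theorem}[informal]
Suppose $(A,B)$ is controllable in $k$ steps and $\sigma\le1$. For every emission,
\[
n=O\left(\frac d\epsilon\left(\frac1\kappa+\frac{\sigma^2r}{\kappa^2\tau^2}\right)+kl\right)
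\]
trajectories suffice for $Px$ to give the latent state, up to an affine map and an error $\tau$, on a $1-\epsilon$ fraction of observations. Without noise one can take $\tau=0$. The first term is optimal up to logarithmic factors in the regimes of Theorem~\ref{thm:lower}.
\end{theorem}

\subsection{Recovering the Subspace Exactly}

Some loss $\epsilon$ is unavoidable, since a feature may be too rare to appear in the sample. When this obstacle is absent we can recover the subspace itself.

\begin{theorem}[informal]
Suppose the system is controllable and noiseless, and no nonzero linear function of the observation is constant. Then $V$ is efficiently recovered from $O(d+l)$ transitions if the transitions are sub-Gaussian, and from $d+l+1$ transitions if the emission is analytic. Fewer than $d-r$ do not suffice in general.
\end{theorem}

\section{Learning the Hidden Subspace Model}\label{sec:learn}

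We begin with notation. Let $\cC=[A^{k-1}B\ \cdots\ AB\ \ B]$ and write
\[
s:=h_k-A^kh_0=\cC u+\bar w,
\]
where $\bar w$ is the accumulated process noise. Let $\Gamma$ and $\Sigma_k$ be the covariances of $s$ and $h_k$, so that $\Sigma_k=A^k(A^k)^\top+\Gamma$. The symbols $C_0,c,c_1,c_2$ denote positive absolute constants.

\subsection{Learning via Inverse Dynamics}

We make one assumption on the system.

\begin{assumption}[Controllability]\label{ass:c}
The matrix $\cC$ has rank $r$.
\end{assumption}

Every controllable pair satisfies this with $k=r$. The assumption cannot simply be dropped. Take $A=1$, $B=0$, no noise, and $x=(h,\psi(h))$ for a nonlinear bijection $\psi$ preserving the Gaussian measure. Then either coordinate could be the latent state.

The correlation condition of \citet{fg20} can fail for very simple controllable systems. Let $h=(a,b)$, $(a_{t+1},b_{t+1})=(u_t,a_t)$ and $x=(a,b,a^2,b^2+a)$. The fourth coordinate of $x_1$ minus the third coordinate of $x_0$ is $a_1$, so $\rho=1$. Our results cover this example.

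Under Assumption~\ref{ass:c}, let $\kappa\in(0,1]$ be the largest number and $\sigma\ge0$ the smallest number such that
\[
\Gamma\succeq\kappa^2\Sigma_k,\qquad \mathrm{Cov}(\bar w)\preceq\sigma^2\cC\cC^\top .
\]
We measure errors in the norm $\|a\|_\Gamma=\|\Gamma^{-1/2}a\|_2$. It dominates the norm that whitens $h_k$.

\begin{definition}
A map $\phi:\R^d\to\R^r$ is \emph{$(\epsilon,\tau)$-accurate} if there is an invertible affine map $T$ such that $\Pr(\|T(\phi(x_k))-h_k\|_\Gamma>\tau)\le\epsilon$ on a fresh trajectory.
\end{definition}

Problem \eqref{eq:obj} has a closed-form solution. Let $Y\in\R^{2d\times n}$ be $X_k$ stacked on $X_0$, and let $R=U(I-Y^+Y)$ be the residual of regressing $U$ on $Y$. Take the rows of $Q$ to be orthonormal eigenvectors for the $r$ smallest eigenvalues of $RR^\top$, and set
\begin{equation}\label{eq:sol}
[\,P\ \ {-L}\,]=QUY^+ .
\end{equation}

\begin{theorem}\label{thm:main}
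Let Assumption~\ref{ass:c} hold and let the emission be arbitrary. Let $\epsilon,\delta\in(0,1)$, $\tau>0$ and $\iota=\log(6/\delta)$. If
\[
n\ge C_0\left[\frac{d+\iota}{\epsilon}\left(\frac1\kappa+\frac{\sigma^2(r+\iota)}{\kappa^2\tau^2}\right)+(1+\sigma^2)^2(kl+\iota)\right],
\]
then $x\mapsto Px$ is $(\epsilon,\tau)$-accurate with probability at least $1-\delta$.

If $\sigma=0$, this also holds for $\tau=0$, with the term involving $\tau$ omitted. Moreover, if $\sigma=0$ and $n\ge2d+kl$, then almost surely $Q=S\cC$ for an invertible $S$.
\end{theorem}

The last statement identifies the dynamics with no dependence on $\epsilon$ or $\kappa$. The blocks of $Q$ are $SA^jB$, and $SAS^{-1}$ maps the block with index $j$ to the block with index $j+1$. So $Q$ determines $(SAS^{-1},SB)$ exactly whenever $k-1$ steps already suffice for controllability.

The proof has two parts. First, given the endpoints, the actions are a linear function of $s$ plus independent Gaussian noise. So \eqref{eq:obj} predicts $s$ well at every pair of endpoints with small leverage, and most pairs have small leverage under any distribution. This controls only the \emph{difference} between an error at time $k$ and an error at time $0$. The correlation condition of \citet{fg20} serves to rule out harmful cancellations of this kind.

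The second part uses the dynamics instead. Two independent final states can be joined by a chain of $O(1/\kappa)$ links, each distributed like the endpoints of a trajectory. If the errors nearly cancel on each link, then the errors at the two ends nearly agree. An error that agrees with an independent copy of itself is a constant, and the affine map absorbs it. The details are in Appendix~\ref{app:main}. Appendix~\ref{app:noise} extends the argument to noisy observations, where no linear map gives the state exactly.

\subsection{Sample Complexity}

The chain explains the two powers of $\kappa$: failure probabilities add along it, and so do standard deviations. Both powers are necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge13r$, $0<\kappa\le1/2$, $0\le\sigma\le1$, $0<\epsilon\le1/160$ and $0<\tau\le\sqrt{cr}$. There is a system with $k=1$, $l=r$ and these values of $\kappa,\sigma$ for which the following holds. Suppose a learner uses $n$ trajectories and, for every $V$ and every emission, returns an $(\epsilon,\tau)$-accurate map with probability at least $1/2$. Then
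\[
n\ge c\,\frac d\epsilon\left(1+\frac{\sigma^2r}{\tau^2}\right).
\]
If $r\ge2\log_2(d/\epsilon)$, then with $\bar\kappa=\kappa\log_2(d/\epsilon)$ we also have
\[
n\ge c\,\frac d\epsilon\left(\frac1{\bar\kappa}+\frac{\sigma^2r}{\bar\kappa^2\tau^2}\right).
\]
The learner may know $A,B,\Sigma_w$, and its output may be nonlinear.
\end{theorem}

For these systems $kl\le d$. Hence, for constant $\delta$, Theorem~\ref{thm:main} is tight up to a constant when $\kappa$ is bounded below. It is tight up to $O(\log^2(d/\epsilon))$ for every $\kappa\le1/2$ when $r\ge2\log_2(d/\epsilon)$. The noiseless bounds also apply to $\tau=0$, since exact decoding is the harder task.

\subsection{Exact Recovery from Single Transitions}\label{sec:exact}

In this subsection $\Sigma_w=0$. Let $\mathcal N$ be the space of vectors $v$ for which $v^\top x_0$ is almost surely constant. These directions carry no information, and $\mathcal N=\{0\}$ unless the observations lie in an affine hyperplane. Given transitions $(x,u,x')$, set $W_0=\R^d$ and
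\begin{equation}\label{eq:iter}
W_{j+1}=\{v:\ \text{for some } w\in W_j \text{ and } b\in\R^l,\ \ v^\top x'=w^\top x+b^\top u\text{ on all given transitions}\}.
\end{equation}
Each step is a null space computation. The subspaces decrease by induction, so $W_d$ is a fixed point. We call the emission \emph{analytic} if $z_t=g(h_t,\xi_t)$, where $g$ is real analytic everywhere and the $\xi_t$ are independent standard Gaussian vectors.

\begin{theorem}\label{thm:exact}
Let $(A,B)$ be controllable and $\Sigma_w=0$. Then $W_d=V+\mathcal N$ in each of the following cases.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, from $n>7(2d+l+\log(1/\delta))/\beta$ independent transitions, if every linear function of $(x_1,x_0,u_0)$ is either almost surely zero or nonzero with probability at least $\beta$.
\item[(b)] Almost surely, from $d+l+1$ independent transitions, if the emission is analytic.
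\item[(c)] Almost surely, from one trajectory of $2d+l$ transitions started at any fixed $h_0$, if the emission is analytic.
\end{enumerate}
With fewer than $d-r$ independent transitions, no learner recovers $V$ with positive probability for all analytic emissions, even when $A=B=I$ and $\mathcal N=\{0\}$.
\end{theorem}

The tail condition of \citet{fg20} says that, for $i\le r$, every linear function $X$ of $(z_i,z_0,h_i,h_0)$ with $\E X^2=1$ satisfies $\Pr(|X|>t)\le e^{-Ct^2}$. It implies the hypothesis of (a) with $\beta=C^2/2$. So (a) uses $O(d+l)$ transitions, whereas their theorem uses $r$ times the quantity \eqref{eq:old}.

Their structural condition is controllability of $(A^\top,(B^+)^\top)$ in orthonormal coordinates on $V$, with $B$ of full column rank. It does not imply ours. The next proposition improves \eqref{eq:old} under exactly their hypotheses.

\begin{proposition}\label{prop:old}
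Under the hypotheses of Theorem 4 of \citet{fg20}, its conclusion holds for the same estimator with probability at least $1-\delta$ once $n>14(2d+rl+\log(r/\delta))/C^2$.
\end{proposition}

\section{Conclusion and Future Work}

A controllable linear system hidden in a subspace can be extracted efficiently whatever the emission is, at a nearly optimal worst-case sample cost. Several questions remain. Our lower bounds use $k=1$ and leave a logarithmic gap for small $\kappa$. How much can be gained from the intermediate observations of longer trajectories? Theorem~\ref{thm:main} guarantees accuracy under random actions. Can it be extended to the states visited by a good policy, still with no condition on the emission? Finally, our bound for noisy observations has an error floor. Under what conditions can it be removed?

\newpage
\appendix

\section{Deferred Proofs from Section~\ref{sec:learn}}

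We prove the upper bound, the lower bound and the exact recovery results in that order. We then treat noisy observations.

\subsection{Learning the Hidden Subspace Model}\label{app:main}

The first lemma turns a guarantee about pairs of endpoints into a guarantee about one observation. Write $o_t=(h_t,x_t)$.

\begin{lemma}\label{lem:chain}
Let Assumption~\ref{ass:c} hold. Let $F,G$ be measurable maps into a Euclidean space, and let $\mathcal E$ be an event determined by $(o_k,o_0)$. Suppose that
\[
\Pr(\mathcal E^c)\le p,\qquad \E\big[\|F(o_k)-G(o_0)\|^2\mathbf 1_{\mathcal E}\big]\le v .
\]
Then for every $\tau>0$ there is a vector $a$ with
\[
\Pr(\|F(o_k)-a\|>\tau)\le\frac{4p}\kappa+\frac{16v}{\kappa^2\tau^2}.
\]
If $v=0$, this also holds for $\tau=0$, with the last term omitted.
\end{lemma}

\begin{proof}
Let $N=\lceil\pi/(4\kappa)\rceil\le2/\kappa$ and $\alpha=\pi/(4N)\le\kappa$. Then $\cos^2\alpha\ge1-\kappa^2$. The cross-covariance of the standard Gaussian vectors $h_0$ and $\Sigma_k^{-1/2}h_k$ is $J=(A^k)^\top\Sigma_k^{-1/2}$, and
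\[
J^\top J=I-\Sigma_k^{-1/2}\Gamma\Sigma_k^{-1/2}\preceq(1-\kappa^2)I .
\]
So $\tilde J=J/\cos\alpha$ has spectral norm at most $1$.

Let $g,g',n_1,n_3,\dots,n_{2N-1}$ be independent standard Gaussian vectors in $\R^r$. For $0\le j\le2N$ put $g_j=\cos(j\alpha)g+\sin(j\alpha)g'$ and
\[
h^{(j)}=\begin{cases}\Sigma_k^{1/2}g_j,&j\text{ even},\\ \tilde Jg_j+(I-\tilde J\tilde J^\top)^{1/2}n_j,&j\text{ odd}.\end{cases}
\]
Generate an observation from each $h^{(j)}$ with independent randomness, and call the resulting pair $o^{(j)}$. Since $\E g_jg_{j\pm1}^\top=(\cos\alpha)I$, each of the $2N$ adjacent pairs, listed with its even index first, has the law of $(o_k,o_0)$. Since $g_0=g$ and $g_{2N}=g'$, the two ends $o^{(0)},o^{(2N)}$ are independent copies of $o_k$.

Let $\Delta_j$ be the value of $\|F-G\|\mathbf 1_{\mathcal E}$ on the $j$th adjacent pair. With probability at least $1-2Np$ all these pairs satisfy $\mathcal E$, and then
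\[
\|F(o^{(0)})-F(o^{(2N)})\|\le\sum_j\Delta_j .
\]
The right side has second moment at most $(2N)^2v$. So the left side exceeds $\tau$ with probability at most $2Np+(2N)^2v/\tau^2$. If $v=0$, it is nonzero with probability at most $2Np$. By Fubini's theorem, the same bound holds with $F(o^{(2N)})$ replaced by some fixed vector $a$.
\end{proof}

The second lemma replaces covariance concentration, which is not available for an arbitrary emission. For vectors $y_1,\dots,y_j$ define
\[
\lambda_j(y)=\min\Big\{\|a\|_2^2:\ \sum_{i\le j}a_iy_i=y\Big\}.
\]
Outside their span we set $\lambda_j(y)=\infty$ and $\lambda_j(y)/(1+\lambda_j(y))=1$.

\begin{lemma}\label{lem:lev}
Let $y,y_1,\dots,y_n$ be i.i.d.\ with any distribution on $\R^m$. With probability at least $1-\delta$ over $y_1,\dots,y_n$,
\[
\E_y\frac{\lambda_n(y)}{1+\lambda_n(y)}\le\frac{7(m+\log(1/\delta))}n .
\]
In particular, the same bound holds for the probability that $y\notin\mathrm{span}(y_1,\dots,y_n)$.
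\end{lemma}

\begin{proof}
Call the left side $b$, and let $a_j=\lambda_j(y_j)\in[0,1]$. Minimizing over the coefficient of $y_j$ gives
\[
a_j=\frac{\lambda_{j-1}(y_j)}{1+\lambda_{j-1}(y_j)}.
\]
As $\lambda_j$ is nonincreasing in $j$, we have $b_j:=\E[a_j\mid y_1,\dots,y_{j-1}]\ge b$. Sums over $j$ below run over $n/2<j\le n$. From $e^{-a}\le1-(1-1/e)a$ on $[0,1]$, successive conditioning gives
\begin{equation}\label{eq:fwd}
\E\exp\sum_j\big((1-1/e)b_j-a_j\big)\le1 .
\end{equation}

The numbers $\lambda_j(y_i)$, $i\le j$, are the diagonal entries of the projection onto the row space of $[y_1\cdots y_j]$. So they add up to at most $m$. Let $\mathcal G_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ samples. Then $\E[a_j\mid\mathcal G_j]\le m/j$, and $a_i$ is $\mathcal G_j$-measurable for $i>j$. Use $e^a\le1+(e-1)a$ and condition on $\mathcal G_j$ for increasing $j$. Since $\sum_j1/j\le1$, this gives
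\begin{equation}\label{eq:bwd}
\E\exp\sum_ja_j\le e^{(e-1)m}.
\end{equation}
By \eqref{eq:fwd}, \eqref{eq:bwd} and Cauchy--Schwarz, $\E\exp((1-1/e)nb/4)\le e^{(e-1)m/2}$. Markov's inequality finishes the proof, because $2e$ and $4/(1-1/e)$ are both less than $7$.
\end{proof}

We also use the following fact \citep[Corollary 5.35]{vershynin10}. For $\nu\ge m$, all singular values of a $\nu\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the regression is well specified.} Let $K=\cC^\top\Gamma^{-1}$ and $\zeta=u-Ks$. The vector $\zeta$ is Gaussian with covariance
\[
\Xi=I-\cC^\top\Gamma^{-1}\cC .
\]
It is uncorrelated with $(h_0,s)$, hence independent of $(h_0,h_k)$. The vector $y=(x_k,x_0)$ is generated from $(h_k,h_0)$ with independent randomness, so $\zeta$ is independent of $(o_k,o_0)$. Also $s=Hy$ with $H=[\,D\ \ {-A^kD}\,]$. Therefore
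\[
U=KHY+Z,\qquad R=Z(I-Y^+Y),
\]
where $Z$ is independent of $Y$ and has i.i.d.\ $N(0,\Xi)$ columns.

Condition on $Y$. Then $R$ and $ZY^+$ are independent, because they are jointly Gaussian and $(I-Y^+Y)Y^+=0$. Moreover $RR^\top$ is distributed as a sum of $\nu=n-\mathrm{rank}(Y)\ge n-2d$ independent copies of $\zeta\zeta^\top$.

\emph{Step 2: the choice of $Q$.} Let $\theta=1/(3+4\sigma^2)$. By the singular value bound and our assumption on $n$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:wishart}
(1-\theta)\Xi\preceq RR^\top/\nu\preceq(1+\theta)\Xi .
\end{equation}
Since $\Gamma\preceq(1+\sigma^2)\cC\cC^\top$, the $r$ nonzero eigenvalues of $\cC^\top\Gamma^{-1}\cC$ are at least $1/(1+\sigma^2)$. So $\Xi$ has $r$ eigenvalues that are at most $\sigma^2/(1+\sigma^2)$. By \eqref{eq:wishart} and the min-max principle,
\[
M:=Q\Xi Q^\top\preceq\frac{1+\theta}{1-\theta}\cdot\frac{\sigma^2}{1+\sigma^2}\,I=\frac{2\sigma^2}{1+2\sigma^2}\,I .
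\]
Put $S=QK$. Then $S\Gamma S^\top=I-M\succeq I/(1+2\sigma^2)$. Hence $S$ is invertible and
\begin{equation}\label{eq:M}
S^{-1}MS^{-\top}\preceq2\sigma^2\Gamma .
\end{equation}

\emph{Step 3: prediction on a fresh pair.} Define
\[
F(o_k)=\Gamma^{-1/2}(S^{-1}Px_k-h_k),\qquad G(o_0)=\Gamma^{-1/2}(S^{-1}Lx_0-A^kh_0).
\]
Let $\lambda=\lambda_n$ be defined from the columns of $Y$. For $y\in\col(Y)$ we have $YY^+y=y$ and $\lambda(y)=\|Y^+y\|^2$, so \eqref{eq:sol} gives
\[
F(o_k)-G(o_0)=\Gamma^{-1/2}S^{-1}QZY^+y=:\Delta(y).
\]
Condition on $(Y,R)$ satisfying \eqref{eq:wishart}. This fixes $Q$ and $S$. By Step 1 and \eqref{eq:M}, for each fixed $y\in\col(Y)$ the vector $\Delta(y)$ is a centered Gaussian with covariance at most $2\sigma^2\lambda(y)I_r$.

Let $\mathcal E=\{\lambda(y)\le1\}$ and $b=7(2d+\iota)/n$. By Lemma~\ref{lem:lev}, outside an event of probability $\delta/3$ determined by $Y$,
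\[
\Pr\nolimits_y(\mathcal E^c)\le2b,\qquad \mu:=\E_y[\lambda(y)\mathbf 1_{\mathcal E}]\le2b .
\]
Let $v=\E_y[\|\Delta(y)\|^2\mathbf 1_{\mathcal E}]$. If $\sigma\mu=0$, then $v=0$ almost surely. Otherwise $v/(8\sigma^2\mu)$ is the average of $\|\Delta(y)\|^2/(8\sigma^2\lambda(y))$ under the probability measure with density $\lambda\mathbf 1_{\mathcal E}/\mu$. Jensen's inequality gives
\[
\E\big[e^{v/(8\sigma^2\mu)}\mid Y,R\big]\le\E e^{\chi_r^2/4}=2^{r/2}.
\]
So $v\le16\sigma^2b(r+\iota)$ outside a further event of probability $\delta/3$.

\emph{Step 4: from pairs to single observations.} Fix a training sample outside the three exceptional events. Lemma~\ref{lem:chain} gives a vector $a$ such that
\[
\Pr\big(\|S^{-1}Px_k-\Gamma^{1/2}a-h_k\|_\Gamma>\tau\big)\le\frac{8b}\kappa+\frac{256\sigma^2b(r+\iota)}{\kappa^2\tau^2}\le\epsilon
\]
for $C_0$ large enough. If $\sigma=0$, then $v=0$ and we may take $\tau=0$.

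Finally, if $\sigma=0$, then $\Xi$ is the projection onto $\ker\cC$. For $n\ge2d+kl$ we have $\nu\ge kl$, so $\col(R)=\ker\cC$ almost surely. The rows of $Q$ then form a basis of the row space of $\cC$.
\end{proof}

\subsection{Lower Bounds}

We add an unknown linear function of some rare features to the state. The posterior of this function is Gaussian, so it is enough to bound its precision.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Let $\gamma^2=\kappa^2/(1-\kappa^2)$, so that $\gamma\le\min(1,2\kappa)$. Take
\[
A=I,\qquad B=\frac{\gamma}{\sqrt{1+\sigma^2}}\,I,\qquad \Sigma_w=\varsigma^2I,\qquad \varsigma^2=\frac{\sigma^2\gamma^2}{1+\sigma^2}\ge\frac{\sigma^2\gamma^2}2 .
\]
This system has $\Gamma=\gamma^2I$ and the required $\kappa,\sigma$.

Let $p=d-r\ge12r$. Split $h=(h',h'')\in\R^q\times\R^{r-q}$, where $0\le q\le r/2$. Let $f_t\in\R^p$ be generated from $h'_t$ and independent randomness. We choose $q$ and $f_t$ in Step 3, always so that
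\begin{equation}\label{eq:mass}
\Pr(f_1=e_j)\ge40\epsilon/p\qquad(1\le j\le p),
\end{equation}
where the $e_j$ are the standard basis vectors. Let $\Theta\in\R^{(r-q)\times p}$ have independent standard Gaussian entries and columns $\theta_j$. Set
\[
x=(h',\,x'',\,f),\qquad x''=h''-\Theta f .
\]
The linear map $Dx=(h',x''+\Theta f)$ returns $h$. So for each $\Theta$ this is a hidden subspace model with $V=D^+$.

The actions, the $h'_t$ and the $f_t$ are jointly independent of $\Theta$. Given these, a trajectory reveals $\Theta f_0$ with $N(0,I)$ noise, and $\Theta(f_1-f_0)$ with independent $N(0,\varsigma^2I)$ noise. Summing over the training trajectories, define
\[
\Lambda_j=2+\sum f_{0,j}^2+\varsigma^{-2}\sum(f_{1,j}-f_{0,j})^2 .
\]
If $\varsigma=0$, the last term is $0$ when its sum vanishes and $\infty$ otherwise. Call $j$ \emph{quiet} if
\[
\Lambda_j\le\Lambda_*:=\frac{c_1r}{\gamma^2\tau^2},\qquad\text{where } 32ec_1=4^{-8}.
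\]

\emph{Step 2: the learner fails if each $j$ is quiet with probability at least $39/40$.} Suppose that each $j$ is quiet with this probability, and that the learner's output $\phi$ is accurate with probability at least $1/2$. Given $\Theta$, draw independent test points $x^{(j)}$ from the law of $x_1$ conditioned on $f_1=e_j$.

If $\phi$ is accurate with affine map $T$, then by \eqref{eq:mass} the expected number of test points with error above $\tau$ is at most $p/40$. By Markov's inequality this number exceeds $p/4$ with probability at most $0.1$. The same is true of the number of indices that are not quiet. So with probability at least $0.3$ there are a set $J$ of at least $p/2$ quiet indices and an affine map $T'':\R^r\to\R^{r-q}$ with
\begin{equation}\label{eq:fit}
\big\|T''(\phi(x^{(j)}))-(x^{(j)})''-\theta_j\big\|_2\le\gamma\tau\qquad(j\in J).
\end{equation}

Fix $J$ with $|J|\ge p/2$. Condition on the training data, the learner's randomness, the test points, and the columns of $\Theta$ outside $J$. This determines whether all of $J$ is quiet, and we suppose it is. Each test point reveals $\theta_j$ with $N(0,(1+\gamma^2)I)$ noise. If $\varsigma=0$, the noiseless measurements involve only columns outside $J$. Hence the rows of $\Theta_J$ are independent Gaussians with a common precision matrix $\Psi$, whose diagonal entries satisfy $\Psi_{jj}\le\Lambda_j\le\Lambda_*$.

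We now project away the affine map. Let $N=\lceil p/4\rceil$, so that $N\le|J|-r-1$. Choose $O\in\R^{J\times N}$ with orthonormal columns that are orthogonal to the all-ones vector and to the $r$ vectors $(\phi_i(x^{(j)}))_{j\in J}$. Then \eqref{eq:fit} places $\Theta_JO$ in a Frobenius ball of radius $\gamma\tau\sqrt p$ whose center does not depend on $T''$. The ambient dimension is $m=N(r-q)$, which is at least $\max(pr/8,\,p/4)$.

Each row of $\Theta_JO$ has covariance $O^\top\Psi^{-1}O\succeq(O^\top\Psi O)^{-1}$, and
\[
\det(O^\top\Psi O)\le(\mathrm{tr}\,\Psi/N)^N\le(4\Lambda_*)^N .
\]
So the density of $\Theta_JO$ is at most $(4\Lambda_*/2\pi)^{m/2}$. A ball of radius $t$ in $\R^m$ has volume at most $(2\pi et^2/m)^{m/2}$. Thus the probability that \eqref{eq:fit} holds for some $T''$ is at most
\[
\left(\frac{4e\Lambda_*\gamma^2\tau^2p}{m}\right)^{m/2}\le(32ec_1)^{m/2}\le4^{-p}.
\]
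A union bound over $J$ gives $2^{-p}<0.3$, a contradiction.

\emph{Step 3: the features.} Taking $c$ small makes $\gamma^2\Lambda_*$, and hence $\Lambda_*$, as large a constant as we wish. In each construction below, Markov's inequality shows that $j$ is quiet with probability at least $39/40$ under the stated condition on $n$, for a small enough $c_2$.

\emph{Independent features.} Let $q=0$ and $\alpha=40\epsilon/p$. Independently at each time, let $f_t=e_j$ with probability $\alpha$ for each $j$, and $f_t=0$ otherwise. Then $\Lambda_j=2$ with probability at least $1-2n\alpha$. If $\sigma>0$, we also have $\E\Lambda_j\le2+5n\alpha/(\sigma^2\gamma^2)$. So the learner fails if
\[
n\alpha\le c_2\qquad\text{or}\qquad n\alpha\le c_2\sigma^2r/\tau^2 .
\]
This proves the first bound.

For the second bound choose the integer $q$ so that $\alpha:=2^{-q}\in[80\epsilon/p,\,160\epsilon/p)$. Then $2^q>p$ and $q\le\log_2(d/\epsilon)\le r/2$. Let $\mathcal O_1,\dots,\mathcal O_p$ be distinct open orthants of $\R^q$. Write $h_1'=h_0'+\chi$, where $\chi\sim N(0,\gamma^2I)$ is independent of $h_0'$.

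\emph{Indicator features.} Let $f_j=\mathbf 1\{h'\in\mathcal O_j\}$, which satisfies \eqref{eq:mass}. A coordinate changes sign with probability $\arctan(\gamma)/\pi\le\gamma/2$. By symmetry this remains true given the initial orthant, or given the final one. So $\Pr(f_{1,j}\ne f_{0,j})\le\alpha q\gamma$, and the last term of $\Lambda_j$ vanishes with probability at least $1-n\alpha q\gamma$. The other terms have expectation $2+n\alpha$. So the learner fails if
\[
n\alpha\le c_2/(q\gamma).
\]

\emph{Lipschitz features.} Suppose $\sigma>0$, and let $f_j=\min\{1,\,2q\,\mathrm{dist}(h',\mathcal O_j^c)\}$. A coordinate of $h_1'$ has magnitude below $1/(2q)$ with probability at most $0.4/q$. Hence $\Pr(f_1=e_j)\ge0.6\alpha$, and \eqref{eq:mass} holds.

Almost everywhere, $\nabla f_j$ has at most one nonzero entry, of magnitude $2q$. If entry $i$ is nonzero, then the point is in $\mathcal O_j$ and its $i$th coordinate has magnitude at most $1$. Fix $t\in[0,1]$. Given $h_0'+t\chi=a$, the coordinate $\chi_i$ has variance at most $\gamma^2$ and mean of magnitude at most $\gamma^2|a_i|$. Its conditional second moment is therefore at most $2\gamma^2$ when $|a_i|\le1$. Also $\Pr(h_0'+t\chi\in\mathcal O_j)=\alpha$. It follows that
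\[
\E(f_{1,j}-f_{0,j})^2\le\int_0^1\E\langle\nabla f_j(h_0'+t\chi),\chi\rangle^2\,dt\le8q^2\gamma^2\alpha .
\]
So $\E\Lambda_j\le2+17n\alpha q^2/\sigma^2$, and the learner fails if
\[
n\alpha\le c_2\sigma^2r/(q^2\gamma^2\tau^2).
\]
Since $q\gamma\le2\bar\kappa$, the last two constructions prove the second bound.
\end{proof}

\subsection{Exact Recovery}

Throughout this subsection $\Sigma_w=0$. Call a subspace $W$ \emph{closed} if for each $v\in W$ there are $w\in W$ and $b\in\R^l$ with $v^\top x_1=w^\top x_0+b^\top u_0$ almost surely.

\begin{lemma}\label{lem:closed}
If $(A,B)$ is controllable, then $W_*:=V+\mathcal N$ is closed and contains every closed subspace.
\end{lemma}

\begin{proof}
The matrix $[A\ \ B]$ has rank $r$, so each $h_t$ has a positive density. Thus the laws of $(x_{t+1},x_t,u_t)$ have the same null sets for all $t$. For $v=D^\top a\in V$ take $w=D^\top A^\top a$ and $b=B^\top a$. For $v\in\mathcal N$ take $w=v$ and $b=0$. This shows that $W_*$ is closed.

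Now let $v$ lie in a closed subspace, and take $k=r$. Applying the definition $r$ times gives $v^\top x_r=w^\top x_0+b^\top u$ almost surely, for some $w\in\R^d$ and $b\in\R^{rl}$. Write $u=Ks+\zeta$ as in the proof of Theorem~\ref{thm:main}. Since $s=Dx_r-A^rDx_0$, the centered variable $b^\top\zeta$ is a function of $(x_r,x_0)$. It is also independent of this pair, so it is zero. Therefore $(v-D^\top K^\top b)^\top x_r$ is almost surely a function of $x_0$. By Lemma~\ref{lem:chain}, with both error bounds equal to zero, it is almost surely constant. So $v-D^\top K^\top b\in\mathcal N$, and $v\in W_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\omega_t=(x_{t+1},x_t,u_t)$, and let $\mathcal L$ be the smallest subspace that contains $\omega_0$ almost surely. The dynamics give $r$ independent linear relations, so $\dim\mathcal L\le2d+l-r$. If the observed transitions lie in $\mathcal L$, then $W_*\subset W_j$ for all $j$ by induction. If they span $\mathcal L$, then $W_d$ is also closed, and $W_d=W_*$ by Lemma~\ref{lem:closed}.

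(a) If the sample does not span $\mathcal L$, some linear function vanishes on the sample but not on $\mathcal L$. A fresh transition then leaves the span with probability at least $\beta$. By Lemma~\ref{lem:lev} this happens for a set of samples of probability at most $\delta$.

(b) Suppose $W_d\ne W_*$. Extend a basis of $W_*$ to a basis of $W_d$, and choose a pair $(w,b)$ as in \eqref{eq:iter} for each basis vector. We can do this so that the resulting linear map $v\mapsto w$ on $W_d$ preserves $W_*$. It has a complex eigenvector on $W_d/W_*$. So there are $\lambda\in\mathbb C$ and a complex triple $(v,w,b)$ with $v\ne0$ such that
\begin{equation}\label{eq:pencil}
v^\top(x'-\lambda x)-w^\top x-b^\top u=0
\end{equation}
on all observed transitions. We may take the triple in the complexification $\mathcal P$ of
\[
W_*^\perp\times(W_*\cap\mathcal N_0^\perp)\times\R^l,
\]
where $\mathcal N_0\subset\mathcal N$ consists of the vectors almost surely orthogonal to $x_0$. The dimension $m$ of $\mathcal P$ is at most $d+l$. It remains to show that $m+1$ transitions almost surely leave no nonzero solution, for any $\lambda$.

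Fix $\lambda$ and a nonzero triple in $\mathcal P$. Then \eqref{eq:pencil} does not hold almost surely. Indeed, if $v\ne0$, it would make $W_*+\mathrm{span}(\mathrm{Re}\,v,\mathrm{Im}\,v)$ closed, contrary to Lemma~\ref{lem:closed}. If $v=0$, independence of $u_0$ and $x_0$ would force $b=0$ and then $w=0$. The left side of \eqref{eq:pencil} is analytic in $(h_0,u_0,\xi_0,\xi_1)$, so it is almost surely nonzero on a fresh transition.

Let $\mathcal K_i(\lambda)\subset\mathcal P$ be the solution space for the first $i$ transitions. We claim that almost surely, for $0\le i\le m$, its dimension is $m-i$ except at finitely many $\lambda$, where it is $m-i+1$. This is clear for $i=0$. Suppose it holds for some $i<m$, and condition on the first $i$ transitions. Almost surely the next transition lowers the dimension at every exceptional $\lambda$ and at one chosen non-exceptional $\lambda_0$. Now the dimension is at most $m-i$ for all $\lambda$. The $i+1$ equations are independent at $\lambda_0$, so some minor of order $i+1$ is a nonzero polynomial in $\lambda$. Away from its roots the dimension is $m-i-1$, which proves the claim.

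After $m$ transitions only finitely many $\lambda$ have a nonzero solution space, and each such space is a line. One more transition almost surely removes them all.

(c) An analytic identity that holds almost everywhere holds everywhere. So every transition lies in $\mathcal L$, whatever $h_0$ is. For $t\ge r$ the state $h_t$ has a positive density. The minors of $[\omega_t\cdots\omega_{t+j-1}]$ are analytic functions of $h_t$ and the subsequent actions and $\xi$'s, and these functions do not depend on $t$. So the rank of this matrix almost surely equals a number $\varrho(j)$, the same for all $t\ge r$.

Suppose $\varrho(j+1)=\varrho(j)$. Then almost surely $\omega_{t+j}\in\mathrm{span}(\omega_t,\dots,\omega_{t+j-1})$ for all $t\ge r$. Hence every later transition lies in $\mathcal H=\mathrm{span}(\omega_r,\dots,\omega_{r+j-1})$. The history up to time $r+j$ determines $\mathcal H$. Given that history, $h_{2r+j}$ has a positive density, so the conditional law of $\omega_{2r+j}$ has the same null sets as the law of $\omega_0$. Therefore $\mathcal H=\mathcal L$. So $\varrho$ increases strictly until it reaches $\dim\mathcal L$, and the first $r+\dim\mathcal L\le2d+l$ transitions span $\mathcal L$.

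For the last statement take $A=B=I$ and $x=(h-\Theta\xi,\xi)$, with $\xi\in\R^{d-r}$ and a standard Gaussian prior on $\Theta$. Then $\mathcal N=\{0\}$, and $V$ is the row space of $[\,I\ \ \Theta\,]$, which determines $\Theta$. Each transition reveals $\Theta(\xi_1-\xi_0)$ exactly and $\Theta\xi_0$ with standard Gaussian noise. With fewer than $d-r$ transitions, the posterior is a Gaussian supported on an affine space of positive dimension. It has no atoms, so any guess is almost surely wrong.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Fix $i\le r$ and consider a linear function $X$ of $(x_i,x_0,u_0,\dots,u_{i-1})$. The actions are a linear function of $(h_i,h_0)$ plus a Gaussian vector independent of $(o_i,o_0)$. If this vector contributes positive variance to $X$, then $X\ne0$ almost surely. Otherwise $X$ is a linear function of $(z_i,z_0,h_i,h_0)$. If it is not almost surely zero, normalize it to have $\E X^2=1$. The tail condition gives $\E X^4\le2/C^2$, so $\Pr(X\ne0)\ge C^2/2$ by Cauchy--Schwarz.

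As in part (a), Lemma~\ref{lem:lev} and a union bound show the following with probability at least $1-\delta$. For every $i\le r$, a linear relation among $(x_i,x_0,u_0,\dots,u_{i-1})$ holds on the sample exactly when it holds almost surely. The objective of \citet{fg20} is a sum of squares of such linear expressions. So its empirical and population versions have the same zero set. Their estimator selects a point of this set by a fixed minimal-norm rule. Their Theorem 3 states that, under their Assumptions 1--3, this rule applied to the population zero set returns the true inverse-model matrices, whose rows span $V$.
\end{proof}

\subsection{Handling Noise in the Observations}\label{app:noise}

We now drop the subspace structure. Let $x_t$ be drawn from an arbitrary conditional law given $h_t$, and suppose only that some matrix $D$ decodes the state approximately:
\[
\E\|Dx_k-h_k\|_\Gamma^2+\E\|A^k(Dx_0-h_0)\|_\Gamma^2\le\eta^2 .
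\]
This includes additive observation noise, which \citet{fg20} analyze for one step from $x_0=0$ with infinitely many samples. Lemma~\ref{lem:chain} did not use the subspace structure, so it still applies.

\begin{theorem}
Let Assumption~\ref{ass:c} hold, with $\sigma\le1$, $\eta\le1/2000$ and $n\ge C_0(d+kl)$. With probability at least $0.99$, for every $\tau>0$ the map $x\mapsto Px$ from \eqref{eq:sol} is $(\epsilon,\tau)$-accurate with
\[
\epsilon=C_0\left(\frac d{n\kappa}+\frac{(\sigma^2+\eta^2)\,rd/n+\eta^2}{\kappa^2\tau^2}\right).
\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}, and allow each exceptional event probability $0.001$. Let $e=s-Hy$, so that $\E\|e\|_\Gamma^2\le2\eta^2$, and let $E$ be its sample matrix. Then
\[
U=KHY+KE+Z,\qquad R=(Z+KE)(I-Y^+Y),
\]
with $Z$ independent of $(Y,E)$. Given $(Y,E)$, the matrices $R$ and $ZY^+$ are still independent.

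We have $\|Ke\|\le\|e\|_\Gamma$ and $\nu\ge n/2$, so Markov's inequality gives $\|KE\|_F\le64\eta\sqrt\nu$. Together with the singular value bound, this shows that for every unit vector $a$,
\[
\left|\|a^\top R\|/\sqrt\nu-\sqrt{a^\top\Xi a}\right|\le0.05\sqrt{a^\top\Xi a}+64\eta .
\]
By the min-max principle,
\[
\|M\|^{1/2}\le\frac{1.05\,\sigma/\sqrt{1+\sigma^2}+128\eta}{0.95}\le0.9 .
\]
Since $S\Gamma S^\top=I-M$, the matrix $S$ is invertible, and \eqref{eq:M} holds with $2\sigma^2$ replaced by $O(\sigma^2+\eta^2)$.

For $y\in\col(Y)$ we now have
\[
F(o_k)-G(o_0)=\Delta(y)-\Gamma^{-1/2}(e-EY^+y).
\]
Step 3 of the earlier proof, conditioning also on $E$, gives $\Pr_y(\mathcal E^c)=O(d/n)$ and
\[
\E_y[\|\Delta(y)\|^2\mathbf 1_{\mathcal E}]=O\big((\sigma^2+\eta^2)rd/n\big).
\]
For the other term, regress $e$ on $y$ over the $n$ training points together with the fresh point, and let $\hat e$ be the residual at the fresh point. The Sherman--Morrison formula on $\col(Y)$ gives $e-EY^+y=(1+\lambda(y))\hat e$. The $n+1$ residuals are exchangeable, and least squares does not increase the total squared $\Gamma$-norm. So $\E\|\hat e\|_\Gamma^2\le2\eta^2$, and therefore
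\[
\E\big[\|e-EY^+y\|_\Gamma^2\mathbf 1_{\mathcal E}\big]\le8\eta^2 .
\]
By Markov's inequality, the same expectation conditioned on the training sample is $O(\eta^2)$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\end{document}
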